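\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\du}{\mathrm{d}}
\newcommand{\Do}{\mathcal{D}^\circ}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{General Convergence Characterizes the Exponentiated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The multiplicative update on the probability simplex has infinitely many extensions to density matrices.
One of them, the exponentiated gradient (EG) method, converges under Armijo line search without any quantitative smoothness condition on the convex loss.
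We prove that this property singles it out.
Every extension with the same guarantee dominates the EG update in the order of matrix logarithms, and equals it unless it produces a larger determinant.
In continuous time, the Bogoliubov-Kubo-Mori metric is the only quantum Fisher metric whose gradient flow has the guarantee.
For any other one, an open set of initial states is attracted to a non-optimal state by a strongly convex loss that is smooth except at one singular matrix.
The other standard metrics fail even on losses with a globally Lipschitz gradient.
\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Let $\mathcal{D}$ be the set of $d \times d$ density matrices, and $\Do$ the set of non-singular ones.
We study the problem
\[
f^\star := \inf \{ f(\rho) \mid \rho \in \Do \}, \qquad f \in \mathcal{F}_d ,
\]
where $\mathcal{F}_d$ consists of the convex functions on the positive definite matrices whose gradient $f'$ is locally Lipschitz continuous there.
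Nothing is assumed at singular matrices.
Any tangent plane shows that $f^\star > -\infty$.

On the simplex, the exponentiated gradient (EG) method replaces each weight $x$ by $x e^{-g}$, where $g$ is the step size times the partial derivative, and then normalizes.
For non-commuting matrices, one has to decide what this product means.
We allow any decision that meets three requirements.

\begin{definition}
Let $R \in (0,\infty]$.
An \emph{update rule} assigns a positive definite matrix $\Phi(X,G)$ to every positive definite $X$ and Hermitian $G$ of the same, arbitrary, size with $\norm{G}_{\mathrm{op}} < R$, such that:
\begin{enumerate}
\item[(R1)] $\Phi(cX,G) = c\,\Phi(X,G)$ for all $c > 0$.
\item[(R2)] $\Phi(X \oplus Y, G \oplus K) = \Phi(X,G) \oplus \Phi(Y,K)$.
\item[(R3)] $\Phi(X,G) = X \phi(G)$ whenever $XG = GX$, for a fixed scalar function $\phi$ that is $C^1$ near zero with $\phi(0) = 1$ and $\phi'(0) = -1$.
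\end{enumerate}
\end{definition}

The rule need not be continuous or unitarily covariant.
Each rule defines a method, Algorithm~\ref{alg}, through
\[
\rho(\alpha) := \frac{\Phi(\rho, \alpha f'(\rho))}{\tr \Phi(\rho, \alpha f'(\rho))} .
\]
The EG method \cite{Tsuda} corresponds to $\Phi_{\mathrm{EG}}(X,G) := \exp(\log X - G)$.

\begin{algorithm}
\caption{An Update Rule with Armijo Line Search} \label{alg}
\begin{algorithmic}[1]
\Require $\bar\alpha > 0$, $r \in (0,1)$, $\tau \in (0,1)$, $\rho_0 \in \Do$
\For{$k = 0,1,2,\ldots$}
\State Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha, r\bar\alpha, r^2\bar\alpha, \ldots$ for which $\rho_k(\alpha)$ is defined and
\[ f(\rho_k(\alpha)) \leq f(\rho_k) + \tau \ip{f'(\rho_k), \rho_k(\alpha) - \rho_k} . \]
\State $\rho_{k+1} \leftarrow \rho_k(\alpha_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

In continuous time, the corresponding decision is the choice of a quantum Fisher metric.
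A \emph{mean} is a smooth symmetric function $m : (0,\infty)^2 \to (0,\infty)$ that is homogeneous of degree one, with $m(1,1) = 1$.
For a positive definite $X$ with spectral decomposition $\sum_i \lambda_i P_i$, let $J_X(G) := \sum_{i,j} m(\lambda_i,\lambda_j) P_i G P_j$.
The gradient flow on $\Do$ for the metric $\ip{\cdot, J_\rho^{-1} \cdot}$ is
\begin{equation}
\dot\rho = - J_\rho(f'(\rho)) + \ip{f'(\rho),\rho}\, \rho . \label{eq_flow}
\end{equation}
Every normalized monotone metric arises from a mean \cite{Petz}.
The logarithmic mean $(a-b)/(\log a - \log b)$ gives the Bogoliubov-Kubo-Mori (BKM) metric, whose flow is the small-step limit of the EG method.

We call an algorithm or a flow \emph{universal in dimension $d$} if its loss values converge to $f^\star$ for every $f \in \mathcal{F}_d$ and every initial state in $\Do$.
We ask which rules and which means are universal.

\subsection{Motivation}

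Many losses on $\mathcal{D}$ are irregular at singular matrices.
Examples are the negative log-likelihood of quantum state tomography, its entropy-penalized versions, and R\'{e}nyi divergences.
This led Li and Cevher \cite{LC1} to look for one method that handles essentially all differentiable convex losses, and to propose the EG method with Armijo line search.
Their convergence statement assumes a locally Lipschitz gradient on the whole domain of the loss.
Later work treats differentiable losses when there is a non-singular limit point \cite{LC2}, locally relatively smooth losses \cite{LRC}, and the positive orthant \cite{EVP}.

These results do not say whether the EG method is special.
The diluted $R\rho R$ algorithm \cite{Rehacek}, with which it is compared in \cite{LC1}, needs no matrix logarithm.
Neither does the update $e^{-G/2} X e^{-G/2}$, which agrees with the EG update exactly on commuting matrices.
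The choice of metric is likewise a subject of study for quantum natural gradient methods \cite{Sasaki,Sbahi}.
All the flows \eqref{eq_flow} decrease the loss, have the same equilibria in $\Do$, and coincide on classical problems.
One might therefore expect the choice to affect only the speed of convergence and the ease of proving it.
We show that it decides whether the optimal value is reached.

\subsection{Our Contribution}

Our counterexamples have the following form.

\begin{definition}
A \emph{trap} is a pair $(f,\bar\rho)$, where $\bar\rho$ is a singular density matrix and $f$ is a finite, strongly convex function on all Hermitian matrices, such that $f$ is $C^\infty$ away from $\bar\rho$ and $f(\bar\rho) > f^\star$.
\end{definition}

The loss of a trap belongs to $\mathcal{F}_d$ and is Lipschitz continuous on $\mathcal{D}$.
Our main result is the following theorem, proved in Section~\ref{sec_proof}.

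\begin{theorem} \label{thm_main}
Fix any parameters $\bar\alpha$, $r$, $\tau$ in Algorithm~\ref{alg}.
\begin{enumerate}
\item The EG method and the BKM flow are universal in every dimension.
\item Suppose that an update rule violates the matrix inequality
\begin{equation}
\log \Phi(X,G) \geq \log X - G \label{eq_order}
\end{equation}
for a single pair of $n \times n$ matrices.
Then for every $d \geq n+3$, there are a trap $(f,\bar\rho)$ and a state $\rho_0$ such that Algorithm~\ref{alg} accepts every first trial step and $\rho_k \to \bar\rho$.
For all large $d$, one can take $\rho_0 = I/d$.
\item Suppose that $\Phi$ is universal in every dimension.
If $\det \Phi(X,G) \leq e^{-\tr G} \det X$ for all $X, G$, or if $\Phi(\Phi(X,G),-G) = X$ for all $X, G$, then $\Phi$ coincides with $\Phi_{\mathrm{EG}}$ on its domain.
Without either condition, $\Phi(X,\cdot)$ and $\Phi_{\mathrm{EG}}(X,\cdot)$ have the same derivative at zero whenever the former has one.
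\item Suppose that $m$ is not the logarithmic mean.
Then for every $d \geq 4$, there are a trap $(f,\bar\rho)$ and a non-empty open subset of $\Do$ from which the flow \eqref{eq_flow} converges to $\bar\rho$.
For all large $d$, this subset can be taken to contain $I/d$.
\end{enumerate}
\end{theorem}

Thus the EG rule is the least universal rule in the order \eqref{eq_order}, and for $d \geq 4$ a quantum Fisher metric is universal if and only if it is the BKM metric.
Statement~1 is the easy direction.
Its proof is a variation on those in \cite{ABB,AT,LRC}, included for completeness.
The contribution is the converse, Statements~2--4.

It is natural to ask whether the one non-smooth point of a trap is needed.
The answer depends on the ratio of $m$ to the logarithmic mean,
\[
\kappa(s) := \frac{s\, m(e^s,1)}{e^s - 1} .
\]
This function is smooth, even and positive, with $\kappa(0) = 1$.
The BKM metric has $\kappa \equiv 1$.

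\begin{theorem} \label{thm_smooth}
Consider the flow \eqref{eq_flow}.
\begin{enumerate}
\item If $\int_1^\infty \kappa(s) s^{-1} \du s < \infty$, there are a linear loss in dimension $2$ and a trajectory with $\lim f(\rho(t)) > f^\star$.
\item If $1/\kappa(s) = O((\log s)^{-3})$ and $s\kappa'(s)/\kappa(s)^2 \to 0$ as $s \to \infty$, the same holds in dimension $4$ for a strongly convex loss with a globally Lipschitz gradient.
\item If $\kappa(s) \to 1$ as $s \to \infty$, then $f(\rho(t)) \to f^\star$ along every trajectory, for every $f \in \mathcal{F}_d$ whose gradient is uniformly continuous on each sublevel set in $\Do$.
\end{enumerate}
\end{theorem}

Statements~1 and~2 cover the Bures, Wigner-Yanase-Dyson, geometric and harmonic metrics (Section~\ref{sec_examples}).
These metrics therefore fail already within the class of losses considered in \cite{LC1}.
Statement~3 shows that the non-smooth point cannot be removed from Theorem~\ref{thm_main} in general.

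Theorem~\ref{thm_smooth} is not a complete classification; it leaves open, for instance, the case $\kappa(s) \to 2$.
We also do not claim that \eqref{eq_order} alone implies universality.
Our losses are constructed for the purpose, so the results do not conflict with guarantees for specific losses such as the log-likelihood.

\subsection{Notations}

We write $\ip{X,Y} := \tr(X^H Y)$, $\norm{\cdot}$ for the Frobenius norm, and $\norm{\cdot}_{\mathrm{op}}$ for the operator norm.
Inequalities between Hermitian matrices refer to the positive semi-definite order.
The relative entropy is $D(\sigma,\rho) := \ip{\sigma, \log\sigma - \log\rho}$.
A function $q$ is \emph{$\mu$-convex} if $q - \mu\norm{\cdot}^2$ is convex.
The letters $c$ and $C$ denote positive constants that may change from line to line.

If $\log X = \sum_i h_i P_i$ is a spectral decomposition, we set $\kappa_X(G) := \sum_{i,j} \kappa(h_i - h_j) P_i G P_j$.
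The Daleckii-Krein formula for the derivative of a matrix function \cite{Bhatia} gives
\begin{equation}
\dot X = -J_X(G) \quad \Longleftrightarrow \quad \frac{\du}{\du t} \log X = -\kappa_X(G) . \label{eq_log}
\end{equation}
If \eqref{eq_log} holds with $G = f'(X/\tr X)$, then $X/\tr X$ solves \eqref{eq_flow}.
Solutions of \eqref{eq_flow} are unique, because its right-hand side is locally Lipschitz on $\Do$.

\section{Proof of Theorem \ref{thm_main}} \label{sec_proof}

The converse is proved in two steps.
First, any discrepancy of the stated kind yields a periodic sequence of gradients that empties a block of the state, although each of these gradients favors a fixed state in that block.
Second, any such sequence can be produced by a single convex loss.
Section~\ref{sec_prelim} contains two tools for modifying convex functions.
Section~\ref{sec_cycle} carries out the second step, and Section~\ref{sec_statements} the first.

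\subsection{Preliminaries} \label{sec_prelim}

The first lemma uses the patching technique of Richberg \cite{Richberg} and Greene and Wu \cite{GW}.

\begin{lemma} \label{lem_smooth}
Let $q$ be a $\mu$-convex function on a Euclidean space $E$, with $\mu > 0$.
Let $\Omega := E \setminus \{\bar x\}$, and let $S$ be a relatively closed subset of $\Omega$ near which $q$ is $C^\infty$.
For every $\varepsilon > 0$, there is a $(\mu/2)$-convex function $f$ on $E$ that is $C^\infty$ on $\Omega$, equals $q$ near $S$, and satisfies $|f - q| \leq \varepsilon$.
\end{lemma}

\begin{proof}
The points of $\Omega$ near which $q$ is not $C^\infty$ form a relatively closed set disjoint from $S$.
Cover this set by open balls $B(x_j,r_j)$ with $r_j \leq 1$, such that the closed balls of radii $2r_j$ lie in $\Omega \setminus S$ and form a locally finite family in $\Omega$.
Choose $\varepsilon_j > 0$ with $\sum_j \varepsilon_j \leq \min\{\mu/2, \varepsilon/3\}$, and set $\eta_j := \varepsilon_j r_j^2/2$.

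Let $q_0 := q$.
Given $q_{j-1}$, take a mollification $\tilde q$ that is within $\eta_j$ of it on $B(x_j,2r_j)$, and put
\[
p(x) := \tilde q(x) + \varepsilon_j \left( 2r_j^2 - \norm{x - x_j}^2 \right) .
\]
Then $p \geq q_{j-1} + \eta_j$ on $B(x_j,r_j)$, and $p \leq q_{j-1} - \eta_j$ where $\sqrt{3}\, r_j \leq \norm{x - x_j} < 2r_j$.
Let $\chi$ be a smooth even convex function equal to $|\cdot|$ outside $(-\eta_j,\eta_j)$, and let $M(a,b) := [a + b + \chi(a-b)]/2$.
Define $q_j := M(q_{j-1},p)$ on $B(x_j,2r_j)$ and $q_j := q_{j-1}$ elsewhere.

The function $M$ is smooth, convex and non-decreasing in each argument, and $M(a+t,b+t) = M(a,b) + t$.
It equals the maximum when $|a-b| \geq \eta_j$.
Hence $q_j$ is $(\mu - \varepsilon_1 - \cdots - \varepsilon_j)$-convex.
It is smooth on $B(x_j,r_j)$ and wherever $q_{j-1}$ is smooth, and $0 \leq q_j - q_{j-1} \leq 3\varepsilon_j$.
The sequence $(q_j)$ converges uniformly and is eventually constant near each point of $\Omega$.
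Its limit is the required function.
\end{proof}

The second lemma turns one trajectory into an open set of trajectories.

\begin{lemma} \label{lem_open}
Let $(f,\bar\rho)$ be a trap.
Let $\rho(t)$, $t > -2$, be a trajectory of \eqref{eq_flow} that is an embedded curve and converges to $\bar\rho$.
Then there is a trap $(\tilde f,\bar\rho)$ whose flow converges to $\bar\rho$ from a neighborhood of $\rho(0)$ in $\Do$.
\end{lemma}

\begin{proof}
In a tubular neighborhood of the curve, write $x = \rho(t(x)) + \nu(x)$ with $\nu(x) \perp \dot\rho(t(x))$.
Let $a \geq 0$ be smooth away from $\bar\rho$, supported in this neighborhood, and positive on $\{\rho(t) \mid t \geq -1\}$.
Let $w(t) > 0$ be smooth with $w, |w'|, |w''| \leq 1$.
Define
\[
k(x) := a(x) \sqrt{\norm{\nu(x)}^2 + w(t(x))^2}, \qquad k(\bar\rho) := 0, \qquad \tilde f := f + k .
\]
Using partitions of unity, we can make $a$, $w$ and their first two derivatives smaller than any prescribed positive continuous functions.
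We choose $a$ first and $w$ second.

The function $k$ is the norm of the smooth map $\Theta := a \cdot (\nu, w \circ t)$, so $k''[y,y] \geq -\norm{\Theta''[y,y]}$.
For small $a$, it follows that $\tilde f$ is continuous, is uniformly close to $f$, and has a uniformly positive Hessian away from $\bar\rho$.
Thus $(\tilde f,\bar\rho)$ is a trap.

Consider the tube of trace-one matrices with $t(x) > -1$ and $\norm{\nu} \leq w$.
It lies in $\Do$ for small $w$.
In the following estimates, the implied constants are continuous functions of $t(x)$.
In the tube,
\[
k'(x) = \frac{a\,\nu}{\sqrt{\norm{\nu}^2 + w^2}} + O(w + |w'|) ,
\]
and the vector field of $f$ equals $\dot\rho(t(x)) + O(w)$.
Along the flow of $\tilde f$, the coordinate $t(x)$ therefore increases at the rate $1 + O(a + w + |w'|)$, which we can keep in $[1/2,2]$.
Where $\norm{\nu} = w$, put $e := \nu/w$.
There the quantity $\norm{\nu} - w$ changes at the rate
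\[
-\frac{a}{\sqrt 2} \left[ \ip{e, J_x(e)} - \ip{e,x}^2 \right] + O(w + |w'|) .
\]
Since $J_x(I) = x$, the Cauchy-Schwarz inequality shows that the bracket is positive for every traceless unit matrix $e$.
The rate is thus negative for small $w$, and the interior of the tube is forward invariant.
Taking $w(t) \to 0$ completes the proof.
\end{proof}

\subsection{From a Draining Cycle to a Trap} \label{sec_cycle}

\begin{definition}
A \emph{draining cycle} of size $n$ consists of positive definite matrices $Y(t)$ and Hermitian matrices $A(t)$ of size $n$, with the following properties.
\begin{enumerate}
\item For an update rule, $t \in \mathbb{Z}_+$ and $Y(t+1) = \Phi(Y(t),A(t))$.
For a mean, $Y$ and $A$ are smooth in $t \in \mathbb{R}$ and $\dot Y = -J_Y(A)$.
\item $A$ is periodic, and $\ip{A(t),\sigma} = -\delta$ for all $t$, for some density matrix $\sigma$ and some $\delta > 0$.
\item $Y(0) = I$, and $Y(t)$ tends to zero exponentially fast. In the continuous case, so does $\dot Y(t)$.
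\end{enumerate}
\end{definition}

The EG rule and the BKM metric have no draining cycle, because for them $\ip{\sigma, \log Y(t)} = \delta t$.

Periodic gradients seem to be at odds with the monotonicity of the gradient of a convex function.
The idea is to add a classical degree of freedom that relaxes much more slowly than $Y$ decays.
It acts as a clock, and its contribution to the convexity inequalities outweighs that of the cycle.

\begin{proposition} \label{prop_trap}
Suppose that a draining cycle of size $n$ exists, and let $d \geq n+2$.
Then the conclusion of Statement~2 of Theorem~\ref{thm_main} holds in the discrete case, and that of Statement~4 holds in the continuous case.
\end{proposition}

\begin{proof}
Let $\mathbb{T} := \mathbb{Z}_+$ in the discrete case and $\mathbb{T} := [-3,\infty)$ in the continuous case.

\emph{Step 1: the trajectory.}
Let $b(t) := \omega e^{-\omega t}$.
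We fix $\omega > 0$ so small that $\norm{Y} \leq Cb^2$, and also $\norm{\dot Y} \leq Cb^2$ in the continuous case.
In the discrete case we further require $e^{-\omega} > \tau$, $\omega < \min\{R,1/4\}$, and $-2 \leq \phi' \leq -1/2$ on $[0,\omega]$.
Define $\zeta$ by $\zeta(0) = 1$ and
\[
\zeta(t+1) = \phi(b(t))\, \zeta(t) \qquad \text{or} \qquad \dot\zeta = -b\,\zeta ,
\]
respectively.
Since $b$ decays exponentially, $c \leq \zeta \leq C$.

Let $n_1 := \lfloor (d-n)/2 \rfloor$ and $n_2 := d - n - n_1$.
For $\varepsilon > 0$ and $t \in \mathbb{T}$, set
\[
W(t) := \varepsilon Y(t) \oplus \frac{\zeta(t)}{n_2} I_{n_1} \oplus \frac{1}{n_2} I_{n_2}, \qquad
\rho(t) := \frac{W(t)}{\tr W(t)}, \qquad
g(t) := A(t) \oplus b(t) I_{n_1} \oplus 0 .
\]
In the discrete case, (R1)--(R3) show that $\rho(t+1)$ is the normalization of $\Phi(\rho(t),g(t))$.
In the continuous case, $\dot W = -J_W(g)$.
In both cases, $\rho(t)$ converges to a singular state $\bar\rho$ whose first block vanishes.

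Let $X(t)$ be the first block of $\rho(t)$, and let
\[
z(t) := \frac{\xi\zeta(t)}{1 + \xi\zeta(t) + \varepsilon \tr Y(t)}, \qquad \xi := \frac{n_1}{n_2} \in [1/2,1] ,
\]
be the trace of its second block.
In the discrete case, we redefine $\rho$, $g$, $X$, $z$, $A$ and $b$ between integer times by linear interpolation.
For all small $\varepsilon$, we then have almost everywhere
\begin{equation}
cb \leq -\dot b \leq Cb, \qquad cb \leq -\dot z \leq Cb, \qquad \norm{\dot X} \leq C\varepsilon b^2, \qquad \norm{\dot\rho} \leq Cb . \label{eq_rates}
\end{equation}
The constants do not depend on $\varepsilon$ or $d$, and no smallness condition on $\varepsilon$ in this proof depends on $d$.
For large $d$ we may therefore take $\varepsilon = 1/n_2$, which gives $\rho(0) = I/d$.

\emph{Step 2: the convexity inequalities.}
Define $F(t) := -\int_t^\infty \ip{g,\dot\rho}\, \du u$ and
\[
B(s,t) := F(s) - F(t) - \ip{g(t), \rho(s) - \rho(t)} = \int_t^s \ip{g(u) - g(t), \dot\rho(u)}\, \du u .
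\]
The integrand equals
\[
[b(u) - b(t)]\, \dot z(u) + \ip{A(u) - A(t), \dot X(u)} .
\]
The first term has the sign of $u - t$, and its magnitude is at least $c\,|b(u) - b(t)|\, b(u)$.
Periodicity and \eqref{eq_rates} give
\[
\norm{A(u) - A(t)} \leq C \min\{1,|u-t|\}, \qquad |b(u) - b(t)| \geq c \min\{1,|u-t|\}\, b(u) .
\]
The second term is therefore at most $C\varepsilon\, |b(u) - b(t)|\, b(u)$ in magnitude.
For small $\varepsilon$, we obtain
\begin{equation}
B(s,t) \geq c \int_t^s [b(u) - b(t)]\, \dot b(u)\, \du u = \frac{c}{2} [b(s) - b(t)]^2 \geq 2\mu \norm{\rho(s) - \rho(t)}^2 \label{eq_gap}
\end{equation}
for some $\mu \in (0,\delta/4]$.
The last step uses $\norm{\dot\rho} \leq -C\dot b$.

\emph{Step 3: the loss.}
For Hermitian $x$, define
\[
Q(t,x) := F(t) + \ip{g(t), x - \rho(t)} + \mu \norm{x - \rho(t)}^2, \qquad q(x) := \sup_{t \in \mathbb{T}} Q(t,x) .
\]
The function $q$ is finite and $\mu$-convex.
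By \eqref{eq_gap},
\begin{equation}
Q(t,\rho(s)) \leq F(s) - \mu \norm{\rho(s) - \rho(t)}^2 , \label{eq_unique}
\end{equation}
with equality at $t = s$.
Hence $q(\rho(s)) = F(s)$ for $s \in \mathbb{T}$, and $q(\bar\rho) = 0$ by continuity.

Fix $s \in \mathbb{T}$ with $s \geq -2$.
Since $z$ is strictly decreasing, \eqref{eq_unique} shows that only $t$ near $s$ matters in the supremum when $x$ is near $\rho(s)$.
In the discrete case, $q = Q(s,\cdot)$ near $\rho(s)$.
In the continuous case, \eqref{eq_unique} gives $\partial_t^2 Q(s,\rho(s)) \leq -2\mu\norm{\dot\rho(s)}^2 < 0$, so the maximizer is a smooth function of $x$ by the implicit function theorem.
In both cases, $q$ is $C^\infty$ near $\rho(s)$ and $q'(\rho(s)) = g(s)$.

Let $\hat\sigma := \sigma \oplus 0 \oplus 0$.
Letting $s \to \infty$ in \eqref{eq_gap} gives $F(t) + \ip{g(t), \bar\rho - \rho(t)} \leq 0$.
Moreover, $\ip{g(t), \hat\sigma - \bar\rho} \leq -\delta$ and $\norm{\hat\sigma - \rho(t)}^2 \leq 2$.
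Therefore
\[
q(\hat\sigma) \leq -\delta + 2\mu \leq q(\bar\rho) - \delta/2 .
\]
Apply Lemma~\ref{lem_smooth} with $\bar x = \bar\rho$, $S = \{\rho(s) \mid s \in \mathbb{T},\ s \geq -2\}$ and accuracy $\delta/8$.
The result is a trap $(f,\bar\rho)$ with $f(\rho(s)) = F(s)$ and $f'(\rho(s)) = g(s)$ on $S$.

\emph{Step 4: the dynamics.}
In the continuous case, $\rho(t)$ solves \eqref{eq_flow} for $t > -2$.
It is an embedded curve because $\dot z < 0$, so Lemma~\ref{lem_open} applies.

In the discrete case, write $\Delta_k := b(k)[z(k) - z(k+1)] \geq c\, b(k)^2$.
By \eqref{eq_rates},
\begin{align*}
\ip{g(k), \rho(k) - \rho(k+1)} &= (1 + O(\varepsilon))\, \Delta_k , \\
F(k) - F(k+1) &= \left( \tfrac12 (1 + e^{-\omega}) + O(\varepsilon) \right) \Delta_k .
\end{align*}
Since $e^{-\omega} > \tau$, the Armijo inequality holds for the step from $\rho(k)$ to $\rho(k+1)$ when $\varepsilon$ is small.
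Thus Algorithm~\ref{alg}, applied to $f/\bar\alpha$ and started at $\rho(0)$, always accepts $\bar\alpha$ and generates $\rho_k = \rho(k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}} \label{sec_statements}

\paragraph{Proof of Statement 1}

For the EG rule, a direct calculation and Pinsker's inequality give
\begin{equation}
\alpha \ip{f'(\rho), \rho - \rho(\alpha)} = D(\rho,\rho(\alpha)) + D(\rho(\alpha),\rho) \geq \norm{\rho(\alpha) - \rho}^2 . \label{eq_pinsker}
\end{equation}
On a compact subset of $\Do$ and for small $\alpha$, the linearization error of $f$ at $\rho(\alpha)$ is at most $C\norm{\rho(\alpha) - \rho}^2$.
By \eqref{eq_pinsker}, the line search terminates, and the accepted step sizes are bounded below on such a subset.

Let $\Delta_k := \ip{f'(\rho_k), \rho_k - \rho_{k+1}} \geq 0$.
The Armijo inequality shows that $f(\rho_k)$ is non-increasing and that $\Delta_k \to 0$.
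For $\sigma \in \Do$,
\begin{align*}
D(\sigma,\rho_{k+1}) - D(\sigma,\rho_k) &= \alpha_k \ip{f'(\rho_k), \sigma - \rho_k} + D(\rho_k,\rho_{k+1}) \\
&\leq \alpha_k \left[ f(\sigma) - f(\rho_k) + \Delta_k \right] .
\end{align*}
Suppose that $\lim f(\rho_k) > f(\sigma)$.
The right-hand side is then eventually at most $-c\alpha_k$, so $\sum_k \alpha_k < \infty$ and $D(\sigma,\rho_k)$ is bounded.
As $\sigma$ is non-singular, the latter confines the iterates to a compact subset of $\Do$.
The step sizes are bounded below there, a contradiction.

For the BKM flow, \eqref{eq_log} gives $\frac{\du}{\du t} D(\sigma,\rho) = \ip{f'(\rho), \sigma - \rho} \leq f(\sigma) - f(\rho)$.
The trajectory thus stays in a compact subset of $\Do$ on bounded time intervals, and exists for all time.
Since the loss is non-increasing, $f(\rho(t)) - f(\sigma) \leq D(\sigma,\rho(0))/t$.

\paragraph{Proof of Statement 2}

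By Proposition~\ref{prop_trap}, it suffices to construct a draining cycle of size $n+1$.
Let $(X,G)$ violate \eqref{eq_order}, and put $X_+ := \Phi(X,G)$ and $E := \log X_+ - \log X + G$.
There are a unit vector $v$ and a number $\lambda \in (0,1)$ with $v^H E v < \log\lambda$.

Let $\phi^{-1}$ be the local inverse of $\phi$ near $1$, and let $N$ be large.
Starting at $I$, apply $\Phi$ with the following $2N+1$ gradients:
\begin{itemize}
\item $N$ times $\phi^{-1}(X^{1/N})$, which leads to $X$ by (R3);
\item once $G$, which leads to $X_+$;
\item $N$ times $\phi^{-1}((\lambda X_+^{-1})^{1/N})$, which leads to $\lambda I$ by (R3).
\end{itemize}
Repeat these gradients periodically to obtain a sequence $(G_k)$ with iterates $(X_k)$.
By (R1), each period multiplies the iterates by $\lambda$.

As $N \to \infty$, the sum of the gradients over one period tends to
\[
-\log X + G + \log X_+ - (\log\lambda) I = E - (\log\lambda) I .
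\]
We can thus fix $N$ so that the periodic sequence $c_k := v^H G_k v$ has a negative average, say $-2a$.

One more coordinate converts this average inequality into an equality at every step.
For small $\eta > 0$, let
\[
\beta_k := -\eta(c_k + a), \qquad y_0 := 1, \qquad y_{k+1} := \phi(\beta_k)\, y_k .
\]
One period multiplies $y_k$ by $1 - (2N+1)a\eta + o(\eta) < 1$.
Set
\[
Y(k) := X_k \oplus y_k, \qquad A(k) := G_k \oplus \beta_k, \qquad \sigma := \frac{\eta\, vv^H \oplus 1}{1+\eta} .
\]
Then $\ip{A(k),\sigma} = -a\eta/(1+\eta)$ for all $k$.
By (R2), this is a draining cycle.

\paragraph{Proof of Statement 3}

By Statement~2, the matrix $E(X,G) := \log\Phi(X,G) - \log X + G$ is always positive semi-definite.
The determinant condition says that $\tr E \leq 0$.
The second condition implies $E(X,G) + E(\Phi(X,G),-G) = 0$.
Either one forces $E = 0$.
Finally, $E(X,0) = 0$, so each function $G \mapsto v^H E(X,G) v$ is minimal at zero.
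Hence the derivative of $E(X,\cdot)$ at zero vanishes if it exists.

\paragraph{Proof of Statement 4}

We construct a draining cycle of size $2$.
Choose $s_0 > 0$ with $\kappa(s_0) \neq 1$, and define
\begin{equation}
U(\vartheta) := \begin{pmatrix} \cos\vartheta & \sin\vartheta \\ \sin\vartheta & -\cos\vartheta \end{pmatrix} . \label{eq_U}
\end{equation}
The eigenvalues of $U$ are $\pm 1$, and its derivative $U'$ is off-diagonal in an eigenbasis of $U$.
Let $(s,\vartheta)$ travel along the three segments
\[
(0,0) \to (s_0,0) \to (s_0,\pi) \to (0,\pi) ,
\]
smoothly and with a pause at each of the four points.
The matrix $K := (s/2) U(\vartheta)$ starts and ends at zero, so it extends to a smooth periodic function.
It satisfies $\dot K = -\kappa_{\exp K}(A_0)$, where
\[
A_0 := -\frac{\dot s}{2} U(\vartheta) - \frac{s\dot\vartheta}{2\kappa(s)} U'(\vartheta) .
\]
Let $\sigma := \diag(1,0)$ and $\gamma(t) := \ip{A_0(t),\sigma}$.
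The integral of $\gamma$ over one period is
\[
-\frac{s_0}{2} + \frac{s_0}{\kappa(s_0)} - \frac{s_0}{2} \neq 0 .
\]
Reversing the loop if necessary, we may assume that $\gamma$ has average $-2\delta < 0$.
Set
\[
A := A_0 - (\gamma + \delta) I, \qquad Y(t) := \exp\left[ K(t) + I \int_0^t (\gamma + \delta)\, \du u \right] .
\]
By \eqref{eq_log}, $\dot Y = -J_Y(A)$.
Moreover, $\ip{A,\sigma} = -\delta$, and $e^{\delta t} Y(t)$ is periodic.
This is a draining cycle, and Proposition~\ref{prop_trap} completes the proof. \qed

\section{Proof of Theorem \ref{thm_smooth}}

\paragraph{Proof of Statement 1}

Let $f(\rho) := -\ip{U(0),\rho}/2$ with $U$ as in \eqref{eq_U}, so that $f^\star = -1/2$.
For $\rho$ proportional to $\exp[(s/2)U(\vartheta)]$, the flow becomes, by \eqref{eq_log},
\[
\dot s = \cos\vartheta, \qquad s\dot\vartheta = -\kappa(s) \sin\vartheta .
\]
Start at $s = 1$ and $\vartheta = \pi/3$.
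Then $\vartheta$ is decreasing and positive, $\dot s \geq 1/2$, and $\du(\log\sin\vartheta)/\du s = -\kappa(s)/s$.
By assumption, $\vartheta$ has a positive limit $\vartheta_\infty$.
The loss converges to $-(\cos\vartheta_\infty)/2 > f^\star$.

\paragraph{Proof of Statement 2}

A continuous gradient cannot keep oscillating along a convergent trajectory.
We therefore replace the clock of Section~\ref{sec_cycle} by a spiral.
We use the following extension theorem \cite{AM}.
Let a real function $F$ and a vector field $g$ on an arbitrary subset of a Hilbert space satisfy
\[
F(x) - F(y) - \ip{g(y), x-y} \geq \frac{1}{2L} \norm{g(x) - g(y)}^2
\]
for some $L > 0$ and all $x, y$ in the subset.
Then some convex function on the whole space, with a Lipschitz gradient, has values $F$ and gradients $g$ on the subset.

\emph{Step 1: the trajectory.}
Choose smooth, non-zero, $2\pi$-periodic functions $a_1, a_2, a_3 \geq 0$ supported in three disjoint closed arcs, and let $a := a_1 + a_2 + a_3$.
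The periodic functions
\[
y_i(u) := \int_0^\infty e^{-x} a_i(u-x)\, \du x - 1, \qquad i = 1,2,3 ,
\]
satisfy $y_i' + y_i = a_i - 1$.
Put $y_0 := 0$.
After multiplying $a_1$, $a_2$, $a_3$ in turn by large constants, we have $y_i \geq y_{i-1} + 1$ everywhere.

For $\theta \in \mathbb{R}/2\pi\mathbb{Z}$ and $\beta \in [\pi/4,\pi/3]$, let
\[
\psi(\theta,\beta) := (\cos\beta\cos\theta,\ \cos\beta\sin\theta,\ \sin\beta,\ 0)^T .
\]
The map $(\theta,\beta) \mapsto \psi\psi^T$ is a smooth embedding of a compact annulus, hence bi-Lipschitz.
Let $e_4 := (0,0,0,1)^T$.
There is a smooth orthogonal matrix $Q(\theta,\beta)$ with columns $\psi, q_1, q_2, q_3$, such that $q_i = e_4$ whenever $a_i(\theta) \neq 0$.
To obtain it, multiply the frame $(\partial_\theta\psi/\cos\beta, \partial_\beta\psi, e_4)$ by a smooth loop in $SO(3)$ that equals a suitable cyclic permutation on each arc.

Let $u := \log t \geq u_0$, with $u_0$ large.
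Evaluate $\psi$ and $Q$ at $\theta = u$ and $\beta = \pi/4 + u^{-1/4}$, and define
\[
W := Q \diag(e^{-ty_0}, \ldots, e^{-ty_3})\, Q^T, \qquad \rho := W/\tr W, \qquad p := \psi\psi^T .
\]
We regard these as functions of $u$, and primes denote derivatives in $u$.
The matrix $\Omega := Q^T Q'$ and its derivative are bounded.
In the basis $Q$, the matrix $\frac{\du}{\du t}\log W$ has diagonal $(0, 1-a_1, 1-a_2, 1-a_3)$ and off-diagonal entries $\Omega_{ij}(y_i - y_j)$.
By \eqref{eq_log}, $\dot W = -J_W(g)$ with
\[
g := p - I + a\, e_4e_4^T + QZQ^T, \qquad Z_{ij} := -\frac{\Omega_{ij}(y_i - y_j)}{\kappa(e^u(y_i - y_j))} .
\]
The two assumptions on $\kappa$ give $Z = O(u^{-3})$ and $Z' \to 0$.
Both $\rho - p$ and its derivative are $O(\exp(-e^u/2))$.
We can therefore write
\begin{equation}
g = \rho - I + a\, e_4e_4^T + S, \qquad S = O(u^{-3}), \qquad S' \to 0 . \label{eq_g}
\end{equation}

\emph{Step 2: the convexity inequalities.}
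Let $F(u) := \int_{u_0}^u \ip{g,\rho'}\, \du x$.
For $u, v \geq u_0$, put $\Delta := \norm{\rho(v) - \rho(u)}$.
By \eqref{eq_g},
\[
F(v) - F(u) - \ip{g(u), \rho(v) - \rho(u)} = \tfrac12 \Delta^2 + \mathcal{E} ,
\]
where
\[
\mathcal{E} := \int_u^v \ip{S(x) - S(u), \rho'(x)}\, \du x + \int_u^v [a(x) - a(u)]\, e_4^T \rho'(x) e_4\, \du x .
\]
Here $\rho'$ is bounded, and $e_4^T\rho'(x)e_4 = O(\exp(-e^x/2))$ because $pe_4 = 0$.
In the two cases below, $o(1)$ refers to $u_0 \to \infty$ and is uniform in $u$ and $v$.
\begin{enumerate}
\item Suppose that $|u-v| \leq 1$.
The angle $\theta$ gives $\norm{p(v) - p(u)} \geq c|u-v|$, and hence $\Delta \geq \norm{p(v) - p(u)}/2$.
Since $S' \to 0$, we obtain $\norm{S(v) - S(u)} = o(1)\Delta$ and $\mathcal{E} = o(1)\Delta^2$.
\item Suppose that $|u-v| > 1$.
Let $w := \min\{u,v\}$ and $\ell := \min\{|u-v|, w\} \geq 1$.
The angle $\beta$ gives $\norm{p(v) - p(u)} \geq c\, w^{-5/4}\ell$, and again $\Delta \geq \norm{p(v) - p(u)}/2$.
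Thus $\norm{S(v) - S(u)} \leq Cw^{-3} = o(1)\Delta$, and
\[
|\mathcal{E}| \leq Cw^{-3}\ell + Cw^{-3}\Delta + C\exp(-e^w/2) \leq Cw^{-1/2}\Delta^2 .
\]
\end{enumerate}
In both cases, $|a(v) - a(u)| \leq C\norm{p(v) - p(u)}$.
For large $u_0$, we conclude that $u \mapsto \rho(u)$ is injective and
\[
F(v) - F(u) - \ip{g(u), \rho(v) - \rho(u)} \geq \Delta^2/4, \qquad \norm{g(v) - g(u)} \leq C\Delta .
\]

\emph{Step 3: the loss.}
The extension theorem now applies to the values $F - \norm{\rho}^2/8$ and the gradients $g - \rho/4$.
Adding $\norm{\cdot}^2/8$ to the extension gives a strongly convex $f$ with a Lipschitz gradient, equal to $g$ along the curve.
As a function of $t$, the curve solves \eqref{eq_flow}.

Any limit point $\bar p$ is a rank-one projection with $\bar p e_4 = 0$, and $f'(\bar p) = \bar p - I + \bar a\, e_4e_4^T$ for some $\bar a$.
For $\sigma := \diag(1,1,1,0)/3$, we have $\ip{f'(\bar p), \sigma - \bar p} = -2/3$.
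Hence the limiting loss $f(\bar p)$ exceeds $f^\star$.

\paragraph{Proof of Statement 3}

Write $H := \log\rho$ and $G := f'(\rho) - \ip{f'(\rho),\rho} I$, so that $\dot H = -\kappa_\rho(G)$.
The trajectory stays in a sublevel set, on which $G$ is bounded.
As $\kappa$ is also bounded, the trajectory exists for all time.
The mean $m$ is bounded on $(0,1]^2$, so
\[
\norm{\dot\rho}^2 \leq C\ip{G, J_\rho(G)} = -C \frac{\du}{\du t} f(\rho) .
\]
Thus $\dot\rho$ is square integrable.
By uniform continuity, for each fixed $T$,
\begin{equation}
\sup_{0 \leq u \leq T} \norm{G(t+u) - G(t)} \to 0 \quad \text{as } t \to \infty . \label{eq_slow}
\end{equation}

We show that the deviation $\dot H + G$ from the BKM flow vanishes on average.
Let $\chi(s) := \sqrt{1+s^2}$ and $\Psi(H) := \tr \chi(H \otimes I - I \otimes H)$.
The gradient and Hessian of $\Psi$ are bounded.
In an eigenbasis of $H$, with eigenvalues $h_i$, the Daleckii-Krein formula gives
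\[
V := \Psi''(H)[G, \kappa_\rho(G)] = \sum_{i,j} \chi''(h_i - h_j)(G_{ii} - G_{jj})^2 + \sum_{i \neq j} \Gamma_{ij}\, \kappa(h_i - h_j)\, |G_{ij}|^2 .
\]
Here $\Gamma_{ij}$ is twice the sum over $k$ of the divided differences of $\chi'$ at $(h_i - h_k, h_j - h_k)$.
These are all positive, and the term $k = j$ shows that $\Gamma_{ij} \geq 1/\chi(h_i - h_j)$.

Since $\kappa \to 1$, for every $\varepsilon > 0$ there is a constant $C_\varepsilon$ with $(\kappa - 1)^2 \leq \varepsilon + C_\varepsilon \kappa/\chi$ on $\mathbb{R}$.
Therefore
\begin{equation}
\norm{\dot H + G}^2 \leq \varepsilon\norm{G}^2 + C_\varepsilon V . \label{eq_dev}
\end{equation}
On the other hand, $V = -\ip{G, \frac{\du}{\du t}\Psi'(H)}$.
By \eqref{eq_slow}, as $t \to \infty$,
\[
\int_t^{t+T} V\, \du u = \ip{G(t), \Psi'(H(t)) - \Psi'(H(t+T))} + o(1) \leq C + o(1) ,
\]
where $C$ does not depend on $T$.
As $T$ is arbitrary, the time average of $V$ tends to zero.
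By \eqref{eq_dev}, so does the time average of $\norm{\dot H + G}$.

Finally, let $\sigma \in \Do$.
We have $H \leq 0$ and $-\ip{\sigma,G} \geq f(\rho) - f(\sigma)$, so
\[
0 \geq \frac{\ip{\sigma,H(t)}}{t} \geq \frac1t \int_0^t [f(\rho(u)) - f(\sigma)]\, \du u - o(1) .
\]
The loss is non-increasing, so its limit is at most $f(\sigma)$. \qed

\section{Examples: Update Rules and Quantum Fisher Metrics} \label{sec_examples}

The following rules satisfy (R1)--(R3) and the determinant condition of Theorem~\ref{thm_main}.
None of them is universal.
\begin{enumerate}
\item The diluted $R\rho R$ algorithm \cite{Rehacek} uses $(I - G/2) X (I - G/2)$, with $R = 2$.
A diluted form of the matrix version of Cover's method \cite{Lin} uses $\exp[\log X + \log(I - G)]$, with $R = 1$.
Both violate \eqref{eq_order} for scalars, so they fail for every $d \geq 4$.
\item For $p > 0$, consider the Lie-Trotter approximations
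\[
\left( e^{-pG/2} X^p e^{-pG/2} \right)^{1/p} \qquad \text{and} \qquad \left( X^{p/2} e^{-pG} X^{p/2} \right)^{1/p} .
\]
They equal $\Phi_{\mathrm{EG}}$ on commuting matrices and converge to it as $p \to 0$.
Their logarithms are $\log X - \kappa_X(G) + O(\norm{G}^2)$, with $\kappa(s) = (ps/2)\coth(ps/2)$ and $\kappa(s) = (ps/2)/\sinh(ps/2)$, respectively.
Thus \eqref{eq_order} is violated by $X = \diag(1,2)$ and any small non-zero off-diagonal $G$.
They fail for every $d \geq 5$, however small $p$ is.
\end{enumerate}

The table lists the standard monotone metrics and the losses on which, by Theorem~\ref{thm_smooth}, their flows fail.
The Wigner-Yanase-Dyson (WYD) family has
\[
\kappa_p(s) = \frac{p(1-p)\, s \sinh(s/2)}{2\sinh(ps/2)\sinh((1-p)s/2)}, \qquad p \in [-1,2] ,
\]
and reduces to the BKM metric at $p = 0$ and $p = 1$.

\begin{center}
\begin{tabular}{lll}
\hline
Metric & $\kappa(s)$ & Fails on \\
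\hline
Bures & $(s/2)\coth(s/2)$ & a loss with Lipschitz gradient \\
WYD, $0 < p < 1$ & $\sim p(1-p)s$ & a loss with Lipschitz gradient \\
BKM & $1$ & no loss in $\mathcal{F}_d$ \\
WYD, $p \notin [0,1]$ & exponentially small & a linear loss \\
Geometric mean & $(s/2)/\sinh(s/2)$ & a linear loss \\
Harmonic mean & $s/\sinh s$ & a linear loss \\
\hline
\end{tabular}
\end{center}

The difference between the two theorems occurs even among monotone metrics.
Let $w \not\equiv 1$ be a continuous probability density on $[0,1]$ with $w(x) = w(1-x)$ and $w(0) = 1$.
The mean $m(a,b) = \int_0^1 a^x b^{1-x} w(x)\, \du x$ defines a monotone metric with $\kappa \to 1$ and $\kappa \not\equiv 1$.
Its flow minimizes every convex loss with a Lipschitz gradient, and yet it admits a trap.

\section{A Historical Remark}

On the simplex, monotonicity under stochastic maps determines the Fisher metric up to a factor.
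Petz \cite{Petz} showed that it leaves infinitely many metrics on density matrices.
The exponential and mixture connections are dual for the BKM metric \cite{Nagaoka}, and Grasselli and Streater \cite{GS} proved that this duality characterizes it among monotone metrics.
In optimization, Alvarez, Bolte and Brahic \cite{ABB} characterized Hessian metrics as those for which every vector field $x \mapsto x - y$ is a gradient.
This property supplies the Lyapunov function in the usual convergence proof.

These are the closest results we know.
They identify the metrics that carry a certain structure, and leave open whether other metrics converge for different reasons.
Theorem~\ref{thm_main} assumes convergence only.
Its logic is borrowed from Carath\'{e}odory's treatment of thermodynamics \cite{Caratheodory}, in which an entropy is derived from the impossibility of certain processes.
Convex interpolation was used systematically to construct counterexamples by Bolte and Pauwels \cite{BP}, and spirals are a classical source of non-convergent gradient flows (see \cite{AMA}).
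What the present argument adds is Proposition~\ref{prop_trap}: near a singular state, convexity does not prevent a loss from repeating a draining cycle forever.

\end{document}
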